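\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Est}{\mathsf{Est}}

\begin{document}

\title{A Polynomial-time Black-box Reduction from Private to Robust Estimation, with an Application to Heavy-tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to make an arbitrary robust estimator differentially private (DP). Suppose that an estimator finds a parameter in $\R^d$ to within Euclidean distance $\alpha$ from $s$ samples, even when $m$ of them are corrupted. The known black-box transformations either take exponential time or multiply the sample size by $\sqrt d/\epsilon$. For every fixed $\gamma>0$, we give an $(\epsilon,\delta)$-DP algorithm that calls the estimator polynomially many times and has error $2\alpha$ from $\tilde O\big(\frac{s}{\epsilon}(d^{\gamma}+\sqrt{d/m})\big)$ samples. Thus tolerance to $d$ outliers removes the dimension overhead, up to an arbitrarily small power of $d$. The proof rests on a new composition theorem: $T$ adaptive one-bit queries can be answered privately on random subsamples of rate about $\epsilon T^{-\gamma}$, in place of $\epsilon/\sqrt T$, if a limited number of records in each subsample may be changed. As an application, we obtain excess risk $\tilde O\big((\frac{d^{1+\gamma}}{n\epsilon})^{\frac{\theta-1}{\theta}}\big)$ in polynomial time for $\ell_1$-norm regression and general convex losses, when the one-dimensional projections of the gradient noise have a bounded moment of order $\theta\in(1,2]$.
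\end{abstract}

\section{Introduction}
Heavy-tailed data are difficult for differential privacy (DP) \cite{DMNS06}, because one record can move an estimate arbitrarily far. Robust statistics has estimators that are designed for this situation, so it is natural to start from one of them and make it private \cite{DL09}. Wang and Xu \cite{WX22} do this for $\ell_1$-norm linear regression. They run the exponential mechanism on a robust truncated loss, over a net of the parameter space, and obtain excess risk $\tilde O((\frac{d}{n\epsilon})^{\frac{\theta-1}{\theta}})$ under a $\theta$-th moment assumption. The net has size exponential in $d$.

The same plan is now known to work in general. Any estimator of a $d$-dimensional parameter that tolerates $\tilde O(d/\epsilon)$ outliers can be made private \cite{AUZ23,HKMN23}. These transformations also take exponential time. Efficient versions have been found one problem at a time, by opening up the estimator and using its sum-of-squares proof or its closed form. The general efficient tool is still Sample-and-Aggregate \cite{NRS07}, which needs about $\sqrt d/\epsilon$ disjoint datasets and gains nothing from robustness. For a typical regression problem it turns $d$ samples into $d^{3/2}$.

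This leaves a basic question: does an efficient robust estimator always give an efficient private one, with nearly the same dependence on the dimension? We show that it does, for Euclidean error and $(\epsilon,\delta)$-DP. Throughout, $\gamma\in(0,\frac12]$ is an arbitrary constant. Our results are the following.
\begin{itemize}
\item We first prove a composition theorem (Theorem \ref{thm:query}). An analyst adaptively asks $T$ arbitrary one-bit questions about a random subsample. Privacy amplification and advanced composition allow a sampling rate of about $\epsilon/\sqrt T$. We allow a rate of about $\epsilon\min\{T^{-\gamma},\sqrt{m/T}\}$, in polynomial time, by changing at most $m$ records of each subsample in expectation.
\item We then give the reduction (Theorem \ref{thm:main}). If an estimator has error $\alpha$ from $s$ samples with $m$ outliers, then error $2\alpha$ is achievable privately from
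\[
n=\tilde O\Big(\frac s\epsilon\Big(d^{\gamma}+\sqrt{\frac dm}\Big)\Big)
\]
samples, with polynomially many calls to the estimator. Privacy holds whatever the estimator does. The term $\sqrt{d/m}$ cannot be improved in general. To our knowledge, no earlier polynomial-time black-box reduction beats the overhead $\sqrt d$.
\item Finally, we return to heavy-tailed data (Theorem \ref{thm:sco}). For general convex losses, including the $\ell_1$ loss, we get the rate of \cite{WX22} with $d^{1+\gamma}$ in place of $d$, in polynomial time. We assume a moment bound only on one-dimensional projections of the gradient noise.
\end{itemize}
The reduction has three limitations. It does not give pure $\epsilon$-DP. The factor $1/\epsilon$ multiplies all of $s$, which the exponential-time transformations avoid. The degree of the running time and the power of the logarithms grow as $\gamma$ decreases.

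\section{Related Work}
We discuss general transformations, private optimization with heavy tails, and the sources of our tools.

The link between robustness and privacy goes back to \cite{DL09}. The results closest to Theorem \ref{thm:main} are the black-box transformations of \cite{AUZ23,HKMN23}, which are inefficient in general. The second paper gives efficient versions for suitable sum-of-squares estimators. Sample-efficient polynomial-time algorithms for least squares \cite{BHH24,ABMT25} likewise use the structure of the problem. Sample-and-Aggregate \cite{NRS07} treats the estimator as a black box. With the aggregators of \cite{TCK22,AL22} it preserves Euclidean error up to a constant using $\tilde O(\sqrt d/\epsilon)$ disjoint datasets. For real-valued black boxes, \cite{LRSS25,SS25} study the number of calls that privacy requires.

Private stochastic convex optimization with heavy-tailed data was introduced in \cite{WXDX20} and developed in \cite{KLZ22,WX22}. When the Lipschitz constants of the sample losses have a bounded moment of order at least two, nearly optimal rates are attained in polynomial time, under approximate DP \cite{ALT24} and under pure DP \cite{Lowy26}. These results measure the whole gradient in norm, so they lose a power of $d$ under a bound on one-dimensional projections. Under a second moment bound on projections, and for smooth risks, \cite{ZWL24} obtains a privacy term of $\tilde O(d^{3/4}/\sqrt{n\epsilon})$.

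Our query model is that of Blanc \cite{Blanc23}, who used it for adaptive data analysis and observed that a short answer about a subsample says little about an average record. Dropping a record when its own privacy budget runs out is the idea of individual accounting \cite{FZ21,KMS21}. There the charge depends on the record and on public outputs. Here it depends on all the other records, and this is the main difficulty. Lemma \ref{lem:coin} charges only for coins that land heads, in the spirit of the sparse vector technique and of \cite{CL23}. Our sampling distribution is the hypergraph form of Shearer's measure from the Lov\'asz local lemma \cite{Shearer85,ScottSokal05}. We sample it by breaking the instance into small components, as in \cite{Beck91}. The localization in Theorem \ref{thm:sco} follows \cite{DDXZ21,ALT24}.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm. For a finite set $A$, $\Ber(A,p)$ is the law of a subset that contains each element independently with probability $p$. For $D=(z_1,\dots,z_n)$ and $S\subseteq[n]$, $D_S$ is the multiset $\{z_i:i\in S\}$. We abbreviate $W\cup\{k\}$ and $W\setminus\{k\}$ to $W+k$ and $W-k$. A coin with \emph{log-odds} $x$ lands heads with probability $e^x/(1+e^x)$. We always take $\epsilon,\delta\in(0,1]$. Running times count real arithmetic operations and oracle calls.

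\begin{definition}[Differential Privacy \cite{dwork}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^{\epsilon}\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ in one record. For an interactive algorithm, this is required of the view of every analyst.
\end{definition}

\begin{definition}[Robust Estimator]\label{def:robust}
Let $1\le m\le s$ be integers. A randomized map $\Est:\mathcal Z^s\to\R^d$ is $(s,m,\alpha)$-robust for a distribution $\cD$ and a target $v^*\in\R^d$ if
\[
\E_{Z\sim\cD^s}\ \sup_{Z'}\ \Pr\big[\|\Est(Z')-v^*\|>\alpha\big]\le 0.01 .
\]
The supremum is over all $Z'$ that differ from $Z$ in at most $m$ positions, and the probability is over the coins of $\Est$.
\end{definition}
This is the usual strong contamination model, with a constant failure probability.

\begin{definition}[Subsampling Query]
A subsampling query is a randomized map $f$ from finite multisets of records to $[0,1]$, given as an oracle.
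\end{definition}

\begin{lemma}[Biased Fourier expansion {\cite[Ch.~8]{ODonnell14}}]\label{lem:fourier}
Let $0<p<1$ and $\chi_W(S)=\prod_{i\in W}\frac{\mathbf 1[i\in S]-p}{\sqrt{p(1-p)}}$. The functions $\chi_W$, $W\subseteq A$, form an orthonormal basis under $\Ber(A,p)$. In particular, every $\psi:2^A\to[0,1]$ equals $\sum_W\hat\psi(W)\chi_W$ with $\sum_W\hat\psi(W)^2\le1$.
\end{lemma}

\begin{lemma}[Robust mean estimation \cite{DepLec22,DKP20}]\label{lem:mean}
There are constants $c_0\in(0,1)$ and $C_0$, and a polynomial-time algorithm $\mathsf{Mean}$, with the following property. Let $X$ consist of $K\ge C_0(d+t)$ i.i.d.\ vectors in $\R^d$ with covariance at most $\sigma^2I$. Then
\[
\E_X\sup_{X'}\Pr\big[\|\mathsf{Mean}(X')-\E X_1\|>C_0\sigma\big]\le e^{-t},
\]
where $X'$ differs from $X$ in at most $c_0K$ positions.
\end{lemma}

\section{Main Methods}
\subsection{Answering subsampling queries}
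Suppose that each query is answered with one noisy bit, computed from a fresh subsample of rate $p$. Removing a record shifts the mean of this bit. A single shift can be as large as $p$, and this is why advanced composition needs $p\lesssim1/\sqrt T$. By Lemma \ref{lem:fourier}, however, the squared shifts of \emph{all} the records sum to $O(p)$. So only a few records can build up a large privacy loss, and we would like to stop using them.

The decision to drop one record can itself reveal another. For example, a query may ask whether records $i$ and $k$ were both sampled. If it is repeated, $i$ is dropped when $k$ is present and kept when $k$ is absent. This difference can then spread from record to record. Our remedy is to forbid the \emph{pair} $\{i,k\}$ from being sampled together, while keeping the law of the sample outside $k$ exactly as it was. The following distribution does this.

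Let $\cF$ be a family of nonempty sets of indices. A set is \emph{allowed} if it contains no member of $\cF$. Two distinct indices are \emph{adjacent} if some member of $\cF$ contains both. The \emph{degree} of $\cF$ is the maximum degree of this adjacency graph.

\begin{lemma}\label{lem:shearer}
Let $\cF$ have degree at most $\Gamma$, where $\Gamma\ge1$, and let $0<\lambda\le\frac1{4\Gamma}$. For every finite $A$ there is a unique distribution $\nu(A,\cF,\lambda)$ on sets $S\subseteq A$ such that
\begin{equation}\label{eq:shearer}
\Pr[W\subseteq S]=\lambda^{|W|}\,\mathbf 1[W\text{ is allowed}]\quad\text{for all }W\subseteq A.
\end{equation}
\end{lemma}
The proof is in the Appendix. Two properties follow by checking (\ref{eq:shearer}) and using uniqueness.
\begin{itemize}
\item[(P1)] Let $p=4\Gamma\lambda$. If $A_1\sim\Ber(A,p)$ and then $S\sim\nu(A_1,\cF,\frac1{4\Gamma})$, we have $S\sim\nu(A,\cF,\lambda)$.
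\item[(P2)] The parts of $S$ in different components of the adjacency graph on $A$ are independent. An index that lies in no member of $\cF$ is sampled independently with probability $\lambda$.
\end{itemize}

Algorithm \ref{alg:query} keeps an account $Q_U$ for every set $U$ of at most $q$ records, and forbids $U$ when the account becomes large. Larger sets have much smaller thresholds. In this way $U+k$ is forbidden before $k$ can contribute a noticeable part of the account of $U$. The parameters are
\begin{gather*}
q=\lceil1/\gamma\rceil,\qquad \beta=\ln\frac{40T(n+1)^q}{\delta},\qquad \zeta=\frac{10^{-5}}{2^{q}\beta^{4}},\\
h_1=1,\quad h_{j+1}=\zeta h_j^2,\quad \Lambda=\frac1{\zeta h_q},\quad \Gamma=\frac{q2^{q+2}}{h_q}.
\end{gather*}
For fixed $\gamma$, both $\Lambda$ and $\Gamma$ are polynomials in $\beta$.

\begin{algorithm}[!ht]
\caption{Private answers to subsampling queries}\label{alg:query}
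\textbf{Input}: $D=(z_1,\dots,z_n)$; parameters $\epsilon,\delta,\gamma$; number of queries $T$; rate $\lambda$.
\begin{algorithmic}[1]
\State Draw $A\sim\Ber([n],\epsilon/4)$. Let $\cU$ be the family of $U\subseteq A$ with $1\le|U|\le q$. Set $\cF=\emptyset$, and $Q_U=0$ for $U\in\cU$.
\For{$t=1,\dots,T$}
\State Let $\nu_t=\nu(A,\cF,\lambda)$. Then receive the query $f_t$.
\State For $A',W\subseteq A$ define
\begin{align*}
F_t(A')&=\E_{S\sim\nu(A',\cF,\lambda)}\,f_t(D_S),\\
g_t(W)&=\textstyle\sum_{X\subseteq W}(-1)^{|X|}F_t(A\setminus X).
\end{align*}
If the degree of $\cF$ exceeds $\Gamma$, leave $\nu_t$ undefined and use $F_t\equiv0$.
\State Release a bit $a_t$ with mean $\frac14+\frac12F_t(A)$.
\State Add $\sum_{W\in\cU,\,W\supseteq U}\Lambda^{|W|}g_t(W)^2$ to each $Q_U$.
\State For each $U\in\cU\setminus\cF$, toss a coin with log-odds $\beta\big(\sqrt{1+Q_U/h_{|U|}}-3\big)$. On heads, add $U$ to $\cF$.
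\EndFor
\end{algorithmic}
\end{algorithm}

The expectation in $F_t$ includes the coins of $f_t$. Only the bits $a_t$ are released.

\begin{theorem}\label{thm:query}
There is a constant $C_\gamma$ such that the following holds. Let $m>0$ and
\begin{equation}\label{eq:rate}
0<\lambda\le\frac{\min\{T^{-\gamma},\sqrt{m/T}\}}{C_\gamma\ln^{C_\gamma}(3nT/\delta)} .
\end{equation}
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:query} is $(\epsilon,\delta)$-DP.
\item[(b)] Fix any dataset, any $A$ and any adaptive analyst. With probability at least $1-\delta$, for every $t$ the law $\nu_t$ is defined, and $S\sim\nu_t$ can be coupled with $S^\circ\sim\Ber(A,\lambda)$ so that $\E|S\triangle S^\circ|\le m$.
\item[(c)] The algorithm has an $(\epsilon,\delta)$-DP implementation whose time is polynomial in $n$, $T$ and $\log\frac1\delta$. An event about the analyst's view that has probability $\eta$ under Algorithm \ref{alg:query} has probability at most $2\eta+\delta$ under the implementation.
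\end{enumerate}
\end{theorem}

\begin{remark}
The overall sampling rate is $\epsilon\lambda/4$. For constant $m$ we recover the rate $\epsilon/\sqrt T$ of advanced composition, up to logarithms. Note also that $\nu_t$ is fixed before $f_t$ is chosen. We use this in Section \ref{sec:red}.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:query}}]
Put $p=4\Gamma\lambda$. If $C_\gamma$ is large enough, (\ref{eq:rate}) gives
\begin{equation}\label{eq:p}
p\le\frac1{8\Gamma},\qquad 2p\le\frac{T^{-1/(q+1)}}{\Lambda^{2}},\qquad \Lambda Tp^2\le m .
\end{equation}
We begin by bounding the total charge of one query.

\begin{lemma}\label{lem:parseval}
If $\cF$ has degree at most $\Gamma$ at the start of round $t$, then
\begin{equation}\label{eq:parseval}
\sum_{W\subseteq A}(2p)^{-|W|}g_t(W)^2\le1,
\end{equation}
and $g_t(W)=0$ whenever $W$ is not allowed.
\end{lemma}
\begin{proof}
Let $\psi(A_1)\in[0,1]$ be the mean of $f_t(D_S)$ for $S\sim\nu(A_1,\cF,\frac1{4\Gamma})$. By (P1), $F_t(A\setminus X)=\E\,\psi(A_1\setminus X)$ with $A_1\sim\Ber(A,p)$. Put $\kappa=\sqrt{p/(1-p)}$. The mean of $\chi_V(A_1\setminus X)$ is $(-\kappa)^{|V|}$ if $V\subseteq X$, and is zero otherwise. Hence
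\[
F_t(A\setminus X)=\sum_{V\subseteq X}(-\kappa)^{|V|}\hat\psi(V).
\]
M\"obius inversion gives $g_t(W)=\kappa^{|W|}\hat\psi(W)$. Since $\kappa^2\le2p$, Lemma \ref{lem:fourier} proves (\ref{eq:parseval}).

For the second claim, write $\E f_t(D_S)=\sum_{V\subseteq S}c(V)$ for all fixed $S$, which is possible by M\"obius inversion. By (\ref{eq:shearer}), $F_t(A')$ is the sum of $\lambda^{|V|}c(V)$ over allowed $V\subseteq A'$. So $g_t(W)$ is the sum of the same terms over allowed $V$ with $W\subseteq V\subseteq A$. This sum is empty if $W$ is not allowed.
\end{proof}

By (\ref{eq:p}) we have $2p\Lambda\le1/\Lambda\le h_q$. Therefore, in such a round,
\begin{equation}\label{eq:step}
\sum_{W\in\cU}\Lambda^{|W|}g_t(W)^2\le2p\Lambda\le h_q .
\end{equation}

Call a run \emph{regular} if no coin with log-odds at most $-\beta$ lands heads, and no coin with log-odds at least $\beta$ lands tails. A run has at most $T(n+1)^q$ coins, counting the answers. So it is regular with probability at least $1-\delta/40$.

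\begin{lemma}\label{lem:regular}
Throughout a regular run, $Q_U\le16h_{|U|}$ for all $U\in\cU$, $Q_U\ge3h_q$ for all $U\in\cF$, and $\cF$ has degree at most $\Gamma$.
\end{lemma}
\begin{proof}
We use induction on the rounds. If $U\in\cF$ at the start of a round, then $Q_U$ does not change, by Lemma \ref{lem:parseval}. Otherwise $Q_U<15h_{|U|}$ at the start, by regularity, and (\ref{eq:step}) gives the first claim. A set joins $\cF$ only when its log-odds exceed $-\beta$, that is, when $Q_U>3h_{|U|}$. Accounts never decrease, so the second claim follows. Finally, for each $i$,
\[
\sum_{U\ni i}Q_U\le2^{q-1}Q_{\{i\}}\le2^{q+3},
\]
because a set $W\ni i$ has at most $2^{q-1}$ subsets that contain $i$. Thus $i$ lies in at most $2^{q+2}/h_q$ members of $\cF$, and has at most $\Gamma$ neighbors.
\end{proof}

\emph{Proof of (b).} In a regular run, (\ref{eq:step}) gives $\sum_UQ_U\le2^q\cdot2p\Lambda T$. Let $B$ be the union of the members of $\cF$. By Lemma \ref{lem:regular},
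\[
|B|\le q2^{q+1}p\Lambda T/h_q=\Gamma p\Lambda T/2 .
\]
By (P2), we can couple $S$ and $S^\circ$ so that they agree outside $B$. Each of them contains a given index with probability at most $\lambda$. So $\E|S\triangle S^\circ|\le2\lambda|B|\le\Lambda Tp^2\le m$.

\emph{Proof of (a).} We use the next lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:coin}
Let $P$ and $P'$ be two laws of a sequence $\omega\in\{0,1\}^N$. Let $\xi_i$ be the difference between their log-odds for $\omega_i=1$, given $\omega_1,\dots,\omega_{i-1}$. For $0<\mu\le\frac14$, let $\mathcal G$ be the set of sequences with $\max_i|\xi_i|\le\mu$ and $\sum_i\omega_i\xi_i^2\le\mu^2$. Then for every event $E$ and every $\beta>0$,
\[
P(E\cap\mathcal G)\le e^{4\mu(\beta+1)}P'(E)+e^{-\beta}.
\]
\end{lemma}

Let $P_A$ be the law of the analyst's view when Step 1 returns $A$. Fix $k\in A$. We will show that
\begin{equation}\label{eq:onesided}
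P_A(E)\le e^{1/2}P_{A-k}(E)+\delta/20 .
\end{equation}
Realize each coin by comparing its bias with an independent uniform variable. Fix the analyst's randomness, and fix the uniform variables of all sets $U\ni k$. Call the remaining coins \emph{shared}. They are the answers and the coins of the sets $U\not\ni k$. A coin that is skipped because $U\in\cF$ is replaced by a fair one. The shared coins now determine the run on $A$, and they also determine the run on $A-k$.

Take a sequence of shared coins for which the run on $A$ is regular. Use primes for the run on $A-k$ with the same sequence. The two runs receive the same queries, and $\cF'=\{U\in\cF:k\notin U\}$ at all times. By (\ref{eq:shearer}), $F'_t(A')=F_t(A')$ for all $A'\subseteq A-k$. Hence
\begin{equation}\label{eq:closure}
g_t(W)-g_t'(W)=g_t(W+k)\qquad\text{for all }W\subseteq A-k.
\end{equation}

We first compare the answers. Their means lie in $[\frac14,\frac34]$ and differ by $\frac12|g_t(\{k\})|$, by (\ref{eq:closure}) with $W=\emptyset$. So their log-odds differ by at most $\frac83|g_t(\{k\})|$. The sum of the squares of these differences is at most
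\begin{equation}\label{eq:answers}
8Q_{\{k\}}/\Lambda\le128\zeta .
\end{equation}

Next fix $U\in\cU$ with $k\notin U$. Let $V_U$ be the vector with entries $\Lambda^{|W|/2}g_t(W)$, indexed by the rounds $t$ so far and by the sets $W\in\cU$ with $U\subseteq W$ and $k\notin W$. Then
\[
Q_U=\|V_U\|^2+Q_{U+k},\qquad Q'_U=\|V'_U\|^2,
\]
where we put $Q_{U+k}=0$ if $|U|=q$. The two log-odds for $U$ therefore differ by at most
\[
\xi_U=\beta\Big(\frac{\|V_U-V_U'\|}{\sqrt{h_{q}}}+\frac{Q_{U+k}}{h_{|U|}}\Big).
\]
This bound never decreases with time, so we evaluate it at the end of the run.

For the first term, (\ref{eq:closure}) gives
\begin{align}
\sum_U\|V_U-V'_U\|^2&\le2^q\sum_t\sum_{W\in\cU,\,k\notin W}\Lambda^{|W|}g_t(W+k)^2\notag\\
&\le2^q\Big(\frac{Q_{\{k\}}}{\Lambda}+T\Lambda^q(2p)^{q+1}\Big)\notag\\
&\le\frac{17\cdot2^q}{\Lambda}=17\cdot2^q\zeta h_q.\label{eq:first}
\end{align}
In the second line, the sets with $|W|<q$ are counted in the account of $\{k\}$, and those with $|W|=q$ are bounded by (\ref{eq:parseval}). The third line uses Lemma \ref{lem:regular} and (\ref{eq:p}).

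For the second term, Lemma \ref{lem:regular} gives $Q_{U+k}\le16\zeta h_{|U|}^2$. Hence
\begin{equation}\label{eq:second}
\sum_U\frac{Q_{U+k}^2}{h_{|U|}^2}\le16\zeta\sum_UQ_{U+k}\le2^{q+4}\zeta Q_{\{k\}}\le2^{q+8}\zeta .
\end{equation}
The bounds (\ref{eq:answers}), (\ref{eq:first}) and (\ref{eq:second}) add up to
\[
128\zeta+\sum_U\xi_U^2\le700\cdot2^q\beta^2\zeta\le\mu^2,\qquad\mu=\frac1{10\beta}.
\]
Each $U$ lands heads at most once. So our sequence belongs to the set $\mathcal G$ of Lemma \ref{lem:coin}. Since $\beta\ge4$, we have $4\mu(\beta+1)\le\frac12$. Apply the lemma, average over the randomness that we fixed, and add the probability of an irregular run. This proves (\ref{eq:onesided}).

Step 1 turns this one-sided bound into privacy. Let $D$ and $D'$ differ in record $k$. The law $P_0$ of the view given $k\notin A$ is the same for both. By (\ref{eq:onesided}), the probability of $E$ given $k\in A$ is at most $3P_0(E)+\delta$. Thus
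\[
\Pr_D[E]\le(1+\tfrac\epsilon2)P_0(E)+\delta,\qquad\Pr_{D'}[E]\ge(1-\tfrac\epsilon4)P_0(E).
\]
As $(1+\frac\epsilon2)/(1-\frac\epsilon4)\le e^\epsilon$, part (a) follows.

\emph{Proof of (c).} The algorithm needs only the values $F_t(A\setminus X)$ with $|X|\le q$. We estimate them by sampling, using (P1) and (P2). In a graph of degree at most $\Gamma$, each vertex lies in at most $(e\Gamma)^{j}$ connected sets of size $j$. Since $p\le\frac1{8\Gamma}$, the set $A_1$ has a component of size at least $j$ with probability at most $n2^{-j}$. On a smaller component, we compute the law (\ref{eq:shearer}) by inclusion--exclusion in time $2^{O(j)}$. So we can sample to within total variation distance $\upsilon$ in time polynomial in $n/\upsilon$. By Hoeffding's inequality, we can then estimate all the values to any inverse polynomial accuracy in polynomial time, with total failure probability at most $\delta/20$. We keep the estimates in $[0,1]$.

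Every log-odds is a Lipschitz function of these values, with a polynomial Lipschitz constant. Choose the accuracy so that each log-odds has error at most $1/(10T(n+1)^q)$, and run Algorithm \ref{alg:query} with the estimates.

For the analysis, consider the process that clips each estimated log-odds to within this distance of the exact one. It is within total variation distance $\delta/20$ of the implementation. It also gives every sequence of coins the same probability as Algorithm \ref{alg:query}, up to a factor $e^{\pm1/10}$. This proves the claim about events. Together with (\ref{eq:onesided}), it shows that the implementation satisfies $P_A(E)\le3P_{A-k}(E)+\delta$. The last step of (a) then proves its privacy.
\end{proof}

\subsection{From robust to private estimation}\label{sec:red}
A robust estimator is unaffected by the few changes that Theorem \ref{thm:query} makes to a subsample. It remains to read off the estimate with $\tilde O(d)$ one-bit queries. The law $\nu_t$ moves over time, so its bias could follow any fixed order of coordinates. We therefore ask about a fresh random direction each time.

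Let $v_0$ and $R\ge\alpha$ be known, with $\|v_0-v^*\|\le R$. Let $\Pi_\rho$ denote projection onto the ball of radius $\rho$ about the origin, in $\R^d$ or in $\R$. For a large absolute constant $C$, put
\[
J=\lceil\log_3(2R/\alpha)\rceil,\quad N=\lceil C(d+\ln(J/\delta))\rceil,\quad T=JN.
\]

\begin{algorithm}[!ht]
\caption{Private version of a robust estimator}\label{alg:red}
\textbf{Input}: $D$; an oracle for $\Est$; $s,m,\alpha,v_0,R$; $\epsilon,\delta,\gamma$.
\begin{algorithmic}[1]
\State Start the implementation of Algorithm \ref{alg:query}, with $\delta/10$ in place of $\delta$. Use the largest $\lambda$ that (\ref{eq:rate}) allows when $m$ is replaced by $m/100$. Set $\rho_0=R$.
\For{$j=0,\dots,J-1$}
\For{$N$ consecutive rounds $t$}
\State Draw $u_t$ uniformly from $\{-1,1\}^d$.
\State Ask the following query and receive $a_t$. Choose $s$ of the given records at random, in random order, and let $X$ be the output of $\Est$ on them. (If there are fewer than $s$, let $X=v_j$.) Put $Y=\Pi_{\rho_j}(X-v_j)$ and return
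\[
\frac12+\frac{\Pi_{10\rho_j}(\langle u_t,Y\rangle)}{20\rho_j}.
\]
\State Set $b_t=40\rho_j(a_t-\frac12)u_t$.
\EndFor
\State Set $v_{j+1}=v_j+\frac1N\sum_tb_t$, summing over these $N$ rounds, and set $\rho_{j+1}=\alpha+\rho_j/3$.
\EndFor
\State Output $v_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every map $\Est$, Algorithm \ref{alg:red} is $(\epsilon,\delta)$-DP. Its running time, including the number of calls to $\Est$, is polynomial in $n$, $d$, $\log\frac1\delta$ and $\log\frac R\alpha$. Suppose also that $\Est$ is $(s,m,\alpha)$-robust for $\cD$ and $v^*$, that $D\sim\cD^n$, and that
\begin{equation}\label{eq:main}
n\ge\frac s\epsilon\Big(d^\gamma+\sqrt{\frac dm}\Big)\cdot C'_\gamma\ln^{C'_\gamma}\frac{3ndR}{\alpha\delta},
\end{equation}
where $C'_\gamma$ depends only on $\gamma$. Then $\|v_J-v^*\|\le2\alpha$ with probability at least $1-\delta$.
\end{theorem}

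\begin{remark}
For $m=1$, (\ref{eq:main}) is the cost of Sample-and-Aggregate. The overhead falls as $m$ grows, and is $\tilde O(d^\gamma/\epsilon)$ once $m\ge d^{1-2\gamma}$. The term $\sqrt{d/m}$ is already needed for the mean of $N(v^*,I)$. Let $s$ lie between a large constant and $d$, and let $m$ be a small constant fraction of $s$. Then robust estimation achieves $\alpha=O(\sqrt{d/s})$ \cite{DKP20}. For polynomially small $\delta$, private estimation to this accuracy needs $\tilde\Omega(\frac d{\alpha\epsilon})=\tilde\Omega(\frac s\epsilon\sqrt{d/m})$ samples \cite{KLSU19}.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Privacy and running time follow from Theorem \ref{thm:query}(c). Put $\delta_0=\delta/10$. By the same part of that theorem, it suffices to prove a failure probability of at most $4\delta_0$ when the queries are answered by the exact Algorithm \ref{alg:query}.

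For $Z\in\mathcal Z^s$, let $\mathrm{err}(Z)\in[0,1]$ be the supremum in Definition \ref{def:robust}. Let $\overline{\mathrm{err}}$ be its average over all ordered $s$-tuples of records with distinct indices in $A$. By (\ref{eq:main}) and the Chernoff bound, $\lambda|A|\ge40s$ except with probability $\delta_0$. Given such an $A$, Hoeffding's inequality for U-statistics \cite{Hoeffding63} gives
\[
\Pr[\overline{\mathrm{err}}>0.02]\le\exp\big(-2\cdot10^{-4}\lfloor|A|/s\rfloor\big)\le\delta_0 .
\]
The last step uses $|A|/s\ge40/\lambda$ and (\ref{eq:rate}), with $C_\gamma$ large. Fix $D$ and $A$ for which $\lambda|A|\ge40s$ and $\overline{\mathrm{err}}\le0.02$. Call round $t$ \emph{good} if $\nu_t$ has a coupling with $\Ber(A,\lambda)$ for which $\E|S\triangle S^\circ|\le m/100$. By Theorem \ref{thm:query}(b), all rounds are good except with probability $\delta_0$.

\begin{lemma}\label{lem:bias}
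Let $t$ be a good round of phase $j$, and suppose that $\|v_j-v^*\|\le\rho_j$. Then
\[
\big\|\E_t b_t-(v^*-v_j)\big\|\le\alpha+\rho_j/6,
\]
where $\E_t$ conditions on all earlier rounds.
\end{lemma}
\begin{proof}
Take the coupling of $S\sim\nu_t$ with $S^\circ$. By the Markov and Chernoff bounds, with probability at least $0.98$ we have both $|S\triangle S^\circ|\le m$ and $|S^\circ|\ge2s$, and hence $|S|\ge s$. Give the indices random priorities, and take the top $s$ from each of the two sets. The two choices share at least $s-m$ indices. So we can put each in uniformly random order in such a way that they differ in at most $m$ positions. Given $|S^\circ|\ge2s$, the tuple from $S^\circ$ is uniform. Therefore the value $X$ computed by the query satisfies
\[
\Pr[\|X-v^*\|>\alpha]\le0.02+\overline{\mathrm{err}}\le0.04 .
\]
Projection onto the ball does not increase the distance to $v^*-v_j$, and $\|Y\|\le\rho_j$. Thus
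\begin{equation}\label{eq:Y}
\|\E_tY-(v^*-v_j)\|\le\alpha+0.08\rho_j .
\end{equation}

Since $\nu_t$ is fixed before $u_t$ is drawn, $Y$ and $u_t$ are conditionally independent. Hence $\E_t[\langle u_t,Y\rangle u_t]=\E_tY$. The definitions of $a_t$ and $b_t$ give $\E_tb_t=\E_t[\Pi_{10\rho_j}(\langle u_t,Y\rangle)u_t]$. We also have $|y-\Pi_c(y)|\le y^2/(4c)$ for real $y$. So for every unit vector $w$,
\[
|\langle w,\E_tb_t-\E_tY\rangle|\le\frac{\E_t|\langle w,u_t\rangle|\langle u_t,Y\rangle^2}{40\rho_j}\le\frac{\sqrt3\rho_j}{40},
\]
by Cauchy--Schwarz and the bound $\E\langle u_t,y\rangle^4\le3\|y\|^4$. Adding (\ref{eq:Y}) proves the lemma.
\end{proof}

For a unit vector $w$ we have $|\langle w,b_t\rangle|=20\rho_j|\langle w,u_t\rangle|$. So $\langle w,b_t-\E_tb_t\rangle$ is conditionally sub-Gaussian with parameter $O(\rho_j)$. Apply the Azuma inequality, and take a union bound over the phases and over a $\frac12$-net of the unit sphere of size at most $5^d$. Except with probability $\delta_0$, every phase has
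\[
\Big\|\frac1N\sum_t(b_t-\E_tb_t)\Big\|\le\rho_j/6 .
\]
By Lemma \ref{lem:bias} and induction, $\|v_j-v^*\|\le\rho_j$ for all $j$. Finally, $\rho_J\le\frac32\alpha+3^{-J}R\le2\alpha$.
\end{proof}

\subsection{Convex optimization with a bounded $\theta$-th moment}
Let $\cW\subset\R^d$ be closed and convex, with diameter $\Delta$ and a projection oracle. Let $\ell(\cdot,z)$ be convex, with a subgradient oracle $\nabla\ell$. We want to minimize the population risk $L_\cD(w)=\E_{z\sim\cD}\ell(w,z)$ over $\cW$. Let $w^*$ be a minimizer, and write $\nabla L_\cD(w)=\E\nabla\ell(w,z)$.

\begin{assumption}\label{ass:moment}
There are known $\theta\in(1,2]$ and $G\ge\tau>0$ such that, for every $w\in\cW$ and every unit vector $u$, we have $\|\nabla L_\cD(w)\|\le G$ and
\[
\E\big|\langle u,\nabla\ell(w,z)-\nabla L_\cD(w)\rangle\big|^\theta\le\tau^\theta .
\]
\end{assumption}

In this subsection, $\tilde O$ and $\tilde\Omega$ hide factors that are polylogarithmic in $n$, $d$, $1/\delta$ and $G/\tau$.

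\begin{theorem}\label{thm:sco}
There is an $(\epsilon,\delta)$-DP algorithm, with running time polynomial in $n$, $d$, $\log\frac1\delta$ and $G/\tau$, that has the following guarantee. Under Assumption \ref{ass:moment}, if $n\ge\tilde\Omega(d^{1+\gamma}/\epsilon)$, then with probability at least $1-\delta$ its output $\tilde w\in\cW$ satisfies
\[
L_\cD(\tilde w)-L_\cD(w^*)\le\tilde O\Big(\tau\Delta\Big(\frac{d^{1+\gamma}}{n\epsilon}\Big)^{\frac{\theta-1}{\theta}}\Big).
\]
\end{theorem}

\begin{remark}
The error scales with the noise level $\tau$, and depends on $G$ only through logarithms. For $\ell(w,x,y)=|\langle x,w\rangle-y|$, suppose that $\E|\langle u,x\rangle|^\theta\le\tau_0^\theta$ for all unit $u$. Then Assumption \ref{ass:moment} holds with $G=\tau=2\tau_0$. This condition is weaker than the bound $\E\|x\|^\theta\le\tau_0^\theta$ used in \cite{WX22}. If only each coordinate of $x$ has a bounded $\theta$-th moment, we may take $\tau=O(\sqrt d)$. The dependence on the dimension is then at most $d^{\frac32-\frac1\theta+\gamma}$, compared with $d$ in \cite{WX22}, where the guarantee is pure DP. For $\theta=2$, Theorem \ref{thm:sco} lowers the factor $d^{3/4}$ of \cite{ZWL24} to $d^{(1+\gamma)/2}$, without smoothness. Given Theorem \ref{thm:main}, the proof needs no sensitivity calculation.
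\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sco}}]
We use the following consequence of Lemma \ref{lem:mean}. The rate in it is that of \cite{CTBJ22}, and the proof is in the Appendix.

\begin{lemma}\label{lem:theta}
There are constants $c_1,C_1>0$ with $C_1\ge2/c_1\ge1$, and a polynomial-time algorithm, with the following property. Let $K\ge C_1(d+t)$. Let $X$ consist of $Kb$ i.i.d.\ vectors with $\E|\langle u,X_1-\E X_1\rangle|^\theta\le\tau^\theta$ for all unit $u$. Then the algorithm estimates $\E X_1$ to within
\[
\bar\sigma=C_1\tau b^{-\frac{\theta-1}\theta},
\]
when at most $c_1K$ positions are changed. Its failure probability, in the sense of Lemma \ref{lem:mean}, is at most $e^{-t}$.
\end{lemma}

Split the data into $H=\lceil\log_2(2nG/\tau)\rceil$ equal batches, and fix any $w_0\in\cW$. We choose $K$ and $b\le n$ below. Note that $G\le2^H\bar\sigma$. In phase $j=1,\dots,H$, put $\iota_j=2^j\bar\sigma/\Delta$ and
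\[
w_j^*=\arg\min_{w\in\cW}\Big\{L_\cD(w)+\frac{\iota_j}2\|w-w_{j-1}\|^2\Big\}.
\]

We first build a robust, non-private estimator of $w_j^*$ from $s=Kb$ records. Let $M=36\cdot16^H$, and run $M$ steps of projected gradient descent on $\cW$. At the iterate $x_i$, round to the grid of spacing $\Delta/\sqrt{Md}$ and project back onto $\cW$. This gives a point $\bar x_i$ with $\|\bar x_i-x_i\|\le\Delta/\sqrt M$, in a fixed set of size at most $(3\sqrt{Md})^d$. Estimate $\nabla L_\cD(\bar x_i)$ by Lemma \ref{lem:theta}, add $\iota_j(\bar x_i-w_{j-1})$, and use the result $y_i$ as the gradient. The estimator returns the average of the $\bar x_i$.

Take $t=\ln(100M(3\sqrt{Md})^d)$, $K=\lceil C_1(d+t)\rceil=\tilde O(d)$ and $m=\lfloor c_1K\rfloor\ge d$. Take a union bound over the steps and over the fixed set. Then all gradient estimates have error at most $\bar\sigma$ under $m$ corruptions, except with probability $0.01$ in the sense of Definition \ref{def:robust}. In that case $\|y_i\|\le G'=3\cdot2^H\bar\sigma$. With step size $\Delta/(G'\sqrt M)$, the regret bound of projected gradient descent and the rounding error give
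\[
\frac1M\sum_i\langle y_i,\bar x_i-w_j^*\rangle\le\frac{2G'\Delta}{\sqrt M}\le\frac{\bar\sigma^2}{\iota_j}.
\]
Put $r_i=\|\bar x_i-w_j^*\|$. Strong convexity gives
\[
\langle y_i,\bar x_i-w_j^*\rangle\ge\iota_jr_i^2-\bar\sigma r_i\ge\frac{\iota_j}2r_i^2-\frac{\bar\sigma^2}{2\iota_j}.
\]
So the average of the $r_i^2$ is at most $3\bar\sigma^2/\iota_j^2$, and the estimator is $(Kb,m,2\bar\sigma/\iota_j)$-robust.

Now apply Algorithm \ref{alg:red} to this estimator on batch $j$, with $v_0=w_{j-1}$, $R=\Delta$, and $\delta/H$ in place of $\delta$. Let $w_j$ be the projection of its output onto $\cW$, and let $\tilde w=w_H$. The batches are disjoint, so the whole procedure is $(\epsilon,\delta)$-DP. Since $m\ge d$, condition (\ref{eq:main}) holds for an integer $b=\tilde\Omega(n\epsilon/d^{1+\gamma})$. With probability at least $1-\delta$, we then have $\|w_j-w_j^*\|\le4\Delta2^{-j}$ for all $j\ge1$. This also holds for $j=0$ if we put $w_0^*=w^*$. By the definition of $w_j^*$,
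\[
L_\cD(w_j^*)-L_\cD(w_{j-1}^*)\le\frac{\iota_j}2\|w_{j-1}^*-w_{j-1}\|^2\le\frac{32\bar\sigma\Delta}{2^{j}}.
\]
Moreover, $L_\cD(w_H)-L_\cD(w_H^*)\le4G\Delta2^{-H}\le4\bar\sigma\Delta$. Summing gives $L_\cD(\tilde w)-L_\cD(w^*)\le36\bar\sigma\Delta$, which is the stated bound.
\end{proof}

\appendix
We give the three deferred proofs. The first adapts the usual induction for the local lemma \cite{Shearer85,ScottSokal05}.

\begin{proof}[Proof of Lemma \ref{lem:shearer}]
By M\"obius inversion, exactly one signed measure satisfies (\ref{eq:shearer}), namely
\[
\nu(S)=\sum_{S\subseteq W\subseteq A,\ W\text{ allowed}}(-1)^{|W\setminus S|}\lambda^{|W|}.
\]
Its total mass is one, by (\ref{eq:shearer}) with $W=\emptyset$. We must show that it is nonnegative. Let
\[
Z(\cF,A)=\sum_{W\subseteq A,\ W\text{ allowed}}(-\lambda)^{|W|}.
\]
If $S$ is not allowed, then $\nu(S)=0$. If $S$ is allowed, then $\cF/S=\{U\setminus S:U\in\cF\}$ is a family of nonempty sets with degree at most $\Gamma$, and $\nu(S)=\lambda^{|S|}Z(\cF/S,A\setminus S)$. So it suffices to prove that, for all such families and all $v\in A$,
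\[
Z(\cF,A)>0\quad\text{and}\quad1-2\lambda\le\frac{Z(\cF,A)}{Z(\cF,A-v)}\le1 .
\]

We use induction on $|A|$, starting from $Z(\cF,\emptyset)=1$. If $\{v\}\in\cF$, the ratio is one. Otherwise
\begin{equation}\label{eq:rec}
Z(\cF,A)=Z(\cF,A-v)-\lambda Z(\cF/\{v\},A-v).
\end{equation}
Remove $v$ and its neighbors from $A$, and call the result $A'$. The families $\cF$ and $\cF/\{v\}$ allow the same subsets of $A'$. Apply the induction hypothesis to each family, removing one neighbor at a time. This gives
\begin{align*}
0<Z(\cF/\{v\},A-v)&\le Z(\cF/\{v\},A')=Z(\cF,A')\\
&\le(1-2\lambda)^{-\Gamma}Z(\cF,A-v)\\
&\le2Z(\cF,A-v).
\end{align*}
Substituting into (\ref{eq:rec}) completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coin}]
Let $\pi_i$ be the conditional probability of $\omega_i=1$ under $P$. Coin $i$ contributes
\[
\Xi_i=\omega_i\xi_i+\ln\big(1+\pi_i(e^{-\xi_i}-1)\big)
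\]
to $\ln(P(\omega)/P'(\omega))$. If $|\xi_i|\le1$, then $\Xi_i\le(\omega_i-\pi_i)\xi_i+\pi_i\xi_i^2$. Put $y_i=\xi_i/(4\mu)$ if $|\xi_i|\le\mu$, and $y_i=0$ otherwise. Then $y_i$ is determined by the earlier coins, and $|y_i|\le\frac14$.

For $|y|\le\frac14$ we have $e^{y-3y^2}\le1+y-y^2$. So, given the earlier coins,
\[
\E_P\,e^{\omega_i(y_i-3y_i^2)}\le1+\pi_i(y_i-y_i^2)\le e^{\pi_i(y_i-y_i^2)}.
\]
It follows that
\[
\Phi=\sum_i\big[(\omega_i-\pi_i)y_i+\pi_iy_i^2-3\omega_iy_i^2\big]
\]
satisfies $\E_Pe^{\Phi}\le1$, and so $P(\Phi>\beta)\le e^{-\beta}$. On $\mathcal G\cap\{\Phi\le\beta\}$, using $4\mu\le1$, we get
\[
\sum_i\Xi_i\le4\mu\Big(\Phi+3\sum_i\omega_iy_i^2\Big)\le4\mu(\beta+1).
\]
Summing $P(\omega)\le e^{4\mu(\beta+1)}P'(\omega)$ over $E\cap\mathcal G\cap\{\Phi\le\beta\}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:theta}]
The algorithm averages the data in $K$ blocks of size $b$, and applies $\mathsf{Mean}$ to the averages. Let $Y$ be an uncorrupted block average minus its mean. The von Bahr--Esseen inequality \cite{BE65} states that $\E|\sum_ix_i|^\theta\le2\sum_i\E|x_i|^\theta$ for independent centered $x_i$. Hence, for all unit $u$,
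\[
\E|\langle u,Y\rangle|\le\sigma=2\tau b^{-\frac{\theta-1}\theta}.
\]
Let $\Sigma\succeq0$ have trace one, and let $g\sim N(0,\Sigma)$ be independent of $Y$. Then
\[
\sqrt{2/\pi}\;\E\sqrt{Y^\top\Sigma Y}=\E|\langle g,Y\rangle|\le\sigma .
\]
Put $c=c_0/4$. By Markov's inequality, $Y^\top\Sigma Y\le(2\sigma/c)^2$ with probability at least $1-c$.

Consider the functions $\varphi:\R^d\to[0,1]$ with $\E\varphi(Y)\ge1-c$. They form a convex, weak-$*$ compact set. The quantity $\E[\varphi(Y)Y^\top\Sigma Y]$ is linear in $\Sigma$, and is linear and lower semicontinuous in $\varphi$. We have just shown that for each $\Sigma$ some $\varphi$ makes it at most $(2\sigma/c)^2$. By the minimax theorem, one $\varphi$ does so for all $\Sigma$.

Let $Y'$ have density $\varphi/\E\varphi(Y)$ with respect to the law of $Y$. Then $\E Y'Y'^\top\preceq(3\sigma/c)^2I$, and in particular $\|\E Y'\|\le3\sigma/c$. The laws of $Y$ and $Y'$ are within total variation distance $c$. Couple the $K$ centered block averages with independent copies of $Y'$. They differ in at most $c_0K/2$ blocks, except with probability $e^{-cK/3}$.

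Take $c_1=c_0/2$. Then the corrupted block averages differ from i.i.d.\ copies of $\E X_1+Y'$ in at most $c_0K$ positions. Apply Lemma \ref{lem:mean} with $t+1$ in place of $t$. The error is at most $(C_0+1)\cdot3\sigma/c$, except with probability $e^{-t-1}+e^{-cK/3}$. Choosing $C_1$ large completes the proof.
\end{proof}

\end{document}
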